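# Singular-Value Statistics of Normal Random Matrices in the 38 Symmetry Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of a normal random matrix are the moduli of its eigenvalues and are expected to be uncorrelated. We determine when symmetry overturns this expectation. In each of the 38 non-Hermitian symmetry classes, realized on copies of a fixed block with traceless unitary symmetry operators, we study the Gaussian-weighted surface measure on normal matrices. In exactly 10 classes, normality almost surely confines the spectrum to the real and imaginary axes, and spectral rigidity survives. In the other 28 classes, the eigenvalues obey the circular law, the singular values are asymptotically Poissonian at all but a vanishing fraction of positions, and their spacing ratios have the Poisson distribution. The proof uses no integrable structure. It shows, in the same averaged sense, that the moduli of the two-dimensional Coulomb gas have Poisson statistics at every positive temperature.

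## I. Introduction

Level statistics distinguish chaotic quantum systems, whose levels repel, from integrable ones, whose levels are uncorrelated [1, 2]. For open systems, the relevant operators are non-Hermitian and fall into 38 symmetry classes [3, 4]. Kawabata, Xiao, Ohtsuki, and Shindou proposed singular values as a diagnostic for such systems and classified their statistics for Gaussian matrices [5].

Appendix C of Ref. [5] contains two observations on normal matrices that point in opposite directions. Without symmetry, eigenvalues with adjacent moduli are typically far apart, which suggests Poisson statistics. Yet almost every real normal 2 × 2 matrix is Hermitian, which suggests that rigidity can survive. The interplay of normality and symmetry was left for later study. We ask the following question: *which symmetries force the spectrum of a typical normal matrix onto lines, and is this the only way for its singular values to stay correlated?*

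Individual classes have been studied before. In class A, the eigenvalues form the Ginibre gas [6, 7], whose moduli are independent [8]; see Ref. [9] for a recent discussion. Hastings noted that normal self-dual matrices (class AII†) give the Coulomb gas at β = 4 [10]. McCarthy and McCarthy found the joint density for anticommuting Hermitian pairs, which are equivalent to normal matrices in class AIII + S₋, and asked for the limiting distribution [11]. The independence of the moduli relies on exact solvability. For general β, the Poisson limits of Refs. [12, 13] concern the particles themselves and require β → 0. We know of no earlier Poisson theorem for the bulk moduli at arbitrary fixed β.

In this work, we answer the question for the ensembles defined in Sec. II. The spectrum collapses precisely when $H$ or $iH$ has time-reversal symmetry of sign +1 and there is no time-reversal symmetry† of sign +1. Otherwise, the singular values are Poissonian on average over the position in the spectrum.

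The main difficulty is to exclude microscopic layering of the eigenvalues along circles. This is a problem of Mermin–Wagner type [14]. Transverse displacements were applied to charged systems in Ref. [15], and Leblé used localized translations to prove that the local limits of the Coulomb gas are translation invariant [16]. We borrow this idea. The local laws used in Ref. [16] do not directly cover our gases, which contain image charges and several species of particles. We replace them with a sum rule that needs only the macroscopic density.

Section II defines the ensembles. Section III states the classification and derives the joint densities. Section IV proves the Poisson theorem for Coulomb gases, and Sec. V concludes. Appendix A proves the circular law, and Appendix B proves rigidity in three exceptional classes.

## II. Symmetry of normal random matrices

Write $H=A+iB$ with $A,B$ Hermitian. A symmetry is a unitary or antiunitary operator $S$ such that
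$$SAS^{-1}=\pm A,\qquad SBS^{-1}=\pm B. \tag{1}$$
The two signs define a map $\sigma(x+iy)=\pm x\pm iy$. If $H$ is normal, $S$ maps the eigenspace $E_z$ onto $E_{\sigma z}$. The names used in Refs. [4, 5] are as follows.

| $\sigma z$ | Unitary | Antiunitary |
|---|---|---|
| $z$ | phase factor | time-reversal† (TRS†) |
| $\bar z$ | pseudo-Hermiticity | time-reversal (TRS) |
| $-\bar z$ | chiral | particle-hole† (PHS†) |
| $-z$ | sublattice | particle-hole (PHS) |

A symmetry class is a group $\mathcal G$ that contains the phase factors and, up to a phase, at most one operator of each kind. The *sign* of an antiunitary symmetry is its square. Identifying $H$ with $iH$ leaves 38 classes [4].

We use the labels of Ref. [5]. A subscript of S records whether sublattice symmetry commutes (+) or anticommutes (−) with TRS or PHS, in that order when both are present. The sign of PHS† is therefore the sign of TRS times its subscript. The sign of TRS† is the sign of PHS times its subscript.

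Let $G$ be the group of maps $\sigma$, so that $|G|\in\{1,2,4\}$. Let $\mathcal G_*\subset\mathcal G$ be the subgroup acting trivially on the plane. In all representations below, phases act as scalars and antiunitary elements act antiunitarily. The group $\mathcal G_*$ has one irreducible representation $E$. Its commutant is $\mathbb R$, $\mathbb C$, or $\mathbb H$, of real dimension
$$\beta=1\ \ (\text{TRS}^\dagger\text{ of sign }+1),\qquad \beta=2\ \ (\text{no TRS}^\dagger),\qquad \beta=4\ \ (\text{TRS}^\dagger\text{ of sign }-1).$$
Its complex dimension is 2 for $\beta=4$ and 1 otherwise.

Let $\mathcal E$ be the representation of $\mathcal G$ induced from $E$. It consists of $|G|$ copies of $E$ permuted by the symmetries. We take the Hilbert space to be $\mathcal E^{\oplus n}$ and put $N=|G|n$. In particular, all unitary symmetries other than phases are traceless.

The *Gaussian normal ensemble* of the class is
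$$P(dH)\propto\exp\left(-\frac{\beta\,\operatorname{tr}H^\dagger H}{2|G|\dim E}\right)dH. \tag{2}$$
Here $dH$ is the top-dimensional Hausdorff measure, for the Hilbert–Schmidt metric, on the normal matrices of the class. This agrees with the definition in Ref. [11] and with the parameter counting in Ref. [5]. The constant in the exponent only fixes the scale.

## III. Singular-value statistics of normal random matrices

### A. Singular-value statistics

Consider random real levels $t_j$ depending on $N$. Let $\xi_u$ be the restriction of $\sum_j\delta_{t_j-Nu}$ to $[-T,T]$. We call the levels *Poissonian with density* $\lambda$ if, for all $T>0$, $m\ge1$, and bounded intervals $J$,
$$\lim_{N\to\infty}\int_{J^m}d_{\rm TV}\big((\xi_{u_1},\dots,\xi_{u_m}),(\Pi_1,\dots,\Pi_m)\big)\,du_1\cdots du_m=0. \tag{3}$$
Here $d_{\rm TV}$ is the total variation distance between laws, and the $\Pi_i$ are independent Poisson processes on $[-T,T]$ with intensities $\lambda(u_i)$.

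For ordered levels, the spacing ratio and its Poisson distribution are
$$r_j=\min\left(\frac{t_{j+1}-t_j}{t_j-t_{j-1}},\frac{t_j-t_{j-1}}{t_{j+1}-t_j}\right),\qquad p_{\rm r}(r)=\frac{2}{(1+r)^2}\quad(0\le r\le1). \tag{4}$$
We set $r_j=0$ when it is undefined. As in Ref. [5], degenerate singular values $s_j$ are counted once.

**Table I.** Classification of the ensembles (2).

| Spectrum | Classes | Singular values |
|---|---|---|
| Disk, β = 2 | A, AIII, AIII†, AIII + S₊, AIII + S₋, D, C, AII, DIII, CII, AII + S₊ | Poisson |
| Disk, β = 4 | AII†, CII†, D + S₋, C + S₊, DIII + S₊₋, CII + S₊₊ | Poisson |
| Disk, β = 1 | AI†, CI†, D + S₊, C + S₋, DIII + S₊₊, CII + S₊₋ | Poisson |
| Disk, β = 1, with a random number of eigenvalues on the axes | BDI†, BDI + S₊₊, BDI + S₋₊, CI + S₊₋, CI + S₋₋ | Poisson |
| Line | AI | Hermitian class AI |
| Line | DIII† | Hermitian class A |
| Line | BDI | Hermitian class BDI |
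| Line | CI, AI + S₋ | Hermitian class CI |
| Line | BDI + S₋₋ | Hermitian class AIII |
| Line | CI + S₋₊ | Hermitian class C |
| Cross | AI + S₊ | Eq. (5), $(b,\alpha)=(1,0)$ |
| Cross | BDI + S₊₋ | Eq. (5), $(b,\alpha)=(2,0)$ |
| Cross | CI + S₊₊ | Eq. (5), $(b,\alpha)=(2,1)$ |

**Theorem 1.** *Let $H$ follow the ensemble (2) on $\mathcal E^{\oplus n}$.*

*(i) In the 7 line classes, $H$ is almost surely Hermitian for every $n$ (in class DIII†, this holds for $iH$). Up to scale and degeneracy, it follows the Gaussian Hermitian ensemble in Table I.*

*(ii) In the 3 cross classes, $H^2$ is almost surely Hermitian for every $n$. Its distinct eigenvalues $w_1,\dots,w_{2n}\in\mathbb R$ have density proportional to*
$$\prod_{j<k}|w_j-w_k|^b\prod_j|w_j|^{(\alpha-1)/2}e^{-b|w_j|/2}, \tag{5}$$
*and $s_j^2=|w_j|$. Moreover,*
$$\sup_n\int_1^\infty\Sigma_n^2(L)\frac{dL}{L^2}<\infty,\qquad \Sigma_n^2(L)=\frac1n\int_0^\infty\operatorname{Var}\#\{j:s_j^2\in[t,t+L]\}\,dt. \tag{6}$$

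*(iii) In the 28 disk classes, the empirical eigenvalue distribution of $H/\sqrt N$ converges in probability to the uniform law on the unit disk. The levels $\sqrt N s_j$ are Poissonian with density $\lambda(u)=(2u/|G|)\mathbf 1_{[0,1]}(u)$. The empirical distribution of their spacing ratios converges in probability to $p_{\rm r}$.*

The ensembles in (i) have the classical logarithmic number variance [17]. In (ii), a Poisson limit on a set of positions of positive measure would give $\liminf_n\Sigma_n^2(L)\ge cL$. By Fatou's lemma, this contradicts Eq. (6). Thus Poisson statistics occur in exactly the 28 disk classes.

### B. Dimension counting

Call $z$ *generic* if only the identity of $G$ fixes it, and *axial* if its stabilizer consists of the identity and one reflection. The only other case is the origin, when $-1\in G$.

The eigenspace $E_z$ is a representation of the stabilizer $\mathcal G_z\subset\mathcal G$. The eigenspaces over the orbit $Gz$ form the induced representation. Conversely, any choice of orbits and representations whose induced representations add up to $\mathcal E^{\oplus n}$ defines a normal matrix of the class. This matrix is unique up to conjugation by the group $K$ of unitary operators commuting with $\mathcal G$.

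Fixing the representations and varying the eigenvalues divides the normal matrices into finitely many strata. A stratum has dimension
$$\dim K+\sum_{\text{orbits }Gz}(a_z-\dim K_z). \tag{7}$$
Here $a_z=2,1,0$ in the three cases above, and $K_z$ is the group of unitary operators on $E_z$ commuting with $\mathcal G_z$.

Suppose that $a_z>0$ and $E_z$ is reducible. Moving one summand to a nearby point of the same kind adds parameters and replaces $K_z$ by a subgroup. Hence such eigenspaces are irreducible in every stratum of top dimension.

Define the *size* of an orbit as the total dimension of its eigenspaces divided by $\dim\mathcal E$. The sizes add up to $n$. Define its *gain* as $a_z-\dim K_z$ divided by its size.

A generic orbit has size 1 and gain $3-\beta$. For an axial orbit, put $d=\dim E_z/\dim E$ and let $b$ be the real dimension of the commutant. Its size is $d/2$ and its gain is $2(2-b)/d$.

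**Table II.** Irreducible eigenspaces on an axis. The first two columns give the signs of TRS† and of the antiunitary symmetry reflecting in that axis; 0 means absent.

| TRS† | Reflection | Number of irreducibles | $d$ | $b$ | Axial gain | Generic gain |
|---|---|---|---|---|---|---|
| 0 | 0 | 2 | 1 | 2 | 0 | 1 |
| 0 | + | 1 | 1 | 1 | 2 | 1 |
| 0 | − | 1 | 2 | 4 | −2 | 1 |
| + | + | 2 | 1 | 1 | 2 | 2 |
| + | − | 1 | 2 | 2 | 0 | 2 |
| − | + | 1 | 1 | 2 | 0 | −1 |
| − | − | 2 | 1 | 4 | −4 | −1 |

The first three rows describe a single unitary involution or a single antiunitary operator. In the last four rows, $\mathcal G_z$ is generated by phases, the TRS† operator $\mathcal T$, and a unitary involution $S$. The operators $S$ and $\mathcal T$ commute if the two signs agree and anticommute otherwise. If they commute, the irreducibles are $E$ with $S=\pm1$. If they anticommute, $\mathcal T$ exchanges the eigenspaces of $S$, which gives one two-dimensional irreducible with commutant $\mathbb C$.

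Whenever $d=1$, the representation of $\mathcal G_z$ induced from $E$ splits in two. A generic orbit can then be traded for two axial orbits. So if $\gamma$ is the largest generic or axial gain of the class, the dimension $\dim K+n\gamma$ is attained.

If $-1\in G$, a stratum whose kernel has size $n_0>0$ has dimension at most $\dim K+(n-n_0)\gamma-\dim K_0$. To exclude it, we show that $n_0\gamma+\dim K_0>0$. This is immediate for $\beta=1,2$, where $\gamma>0$.

For $\beta=4$ and $G=\{\pm1\}$, the kernel is $\mathcal E^{\oplus n_0}$. Hence $\dim K_0\ge3n_0$, while $\gamma=-1$.

For $\beta=4$ and $|G|=4$, multiply the two unitary reflections by phases so that they commute with $\mathcal T$. Each then squares to $+1$ for an axis of type $(-,-)$ and to $-1$ for type $(-,+)$. Since they commute or anticommute, they generate a real algebra $\mathcal A\in\{\mathbb R^4,M_2(\mathbb R),\mathbb C^2,\mathbb H\}$. Representations of $\mathcal G$ are modules over $\mathbb H\otimes\mathcal A$, and both this algebra and $\mathcal E$ have real dimension 16.

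- If $\gamma=-1$, both squares are $+1$, so $\mathcal A$ is $\mathbb R^4$ or $M_2(\mathbb R)$. Every irreducible has commutant $\mathbb H$ and size at most 1. Again $\dim K_0\ge3n_0$.
- If $\gamma=0$, any summand with commutant $\mathbb C$ or $\mathbb H$ gives $\dim K_0>0$. A real commutant occurs only for $\mathcal A=\mathbb H$, where $\mathbb H\otimes\mathbb H=M_4(\mathbb R)$ has one irreducible, of size $1/4$. All other orbits have size $1/2$ or 1, so $n_0\ge1/2$. Thus $K_0=O(4n_0)$ has positive dimension.

Consequently, *the top strata are exactly those consisting of irreducible generic or axial orbits of gain $\gamma$.*

### C. Classification

By Table II, an axis of type $(0,+)$ or $(-,+)$ beats the generic points. The spectrum lies on a line if the class has one such axis, and on a cross if it has two. An axis of type $(+,+)$ ties with the generic points. All other axes carry no eigenvalues. The sign rules of Sec. II now give the first two columns of Table I.

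**Line classes.** Replace $H$ by $iH$ in class DIII†. The top stratum has full measure in the linear space of Hermitian matrices of the class. Hence Eq. (2) is the Gaussian ensemble on that space.

Without TRS†, the Hermitian class is read directly from the signs. With TRS†, the involution $S$ of the real axis commutes with $H$, and $\mathcal T$ exchanges its two eigenspaces. Then $H$ is determined by its restriction to one eigenspace, which keeps the symmetries commuting with $S$. There is no remaining symmetry in DIII†. Sublattice symmetry remains in BDI + S₋₋, and PHS of sign −1 remains in CI + S₋₊. This proves Theorem 1(i).

**Volume element.** Write $H=\sum_zzP_z$. The tangent space of a stratum is the orthogonal sum of the eigenvalue variations and the commutators $[X,H]$, with $X$ in the Lie algebra $\mathfrak k$ of $K$.

For a $G$-orbit $O$ of unordered pairs $\{z,w\}$ of distinct eigenvalues, let $\mathfrak k_O$ consist of those $X$ whose blocks $P_zXP_w$ vanish outside $O$. These subspaces are mutually orthogonal, and so are their images under $X\mapsto[X,H]$. On $\mathfrak k_O$, this map multiplies lengths by $|z-w|$. The volume element is therefore
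$$\frac{\operatorname{vol}K}{\prod_{Gz}\operatorname{vol}K_z}\prod_O|z-w|^{\dim\mathfrak k_O} \tag{8}$$
times Lebesgue measure on the unordered orbits, with a constant metric factor for each coordinate.

If $z$ and $w$ lie in different orbits, an element of $\mathfrak k_O$ is determined by $P_zXP_w$. This block is an arbitrary map $E_w\to E_z$ intertwining $\mathcal G_z\cap\mathcal G_w$. When $z,w$ are on the same axis, $\dim\mathfrak k_O$ equals $b$ for equivalent representations and 0 otherwise. In all other cases it equals $\beta$, because $d=1$ throughout the top strata.

**Cross classes.** There are $2n$ orbits $\{\pm z_j\}$, distributed arbitrarily between the axes, and $\beta=2b$. Two orbits on one axis contribute $|z_j^2-z_k^2|^b$. Two orbits on different axes contribute $|z_j-z_k|^{2b}$, which is again $|z_j^2-z_k^2|^b$.

Each orbit also contributes a power $|z_j|^\alpha$. By the argument for the line classes, the Hermitian matrices of the three cross classes belong to classes BDI, D, and AIII. Their exponents are $\alpha=0,0,1$ [5]. The map $H\mapsto iH$ preserves each cross class, so the exponents and constants agree on the two axes. Substituting $w_j=z_j^2$ gives Eq. (5). Appendix B proves Eq. (6).

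**Disk classes.** There are $N$ distinct eigenvalues. An axial eigenvalue $z$ carries a sign $\epsilon_z$, the value on $E_z$ of the involution $S$ of its axis. On each top stratum, the density is a constant times
$$\exp\Big\{\frac{\beta}{2|G|}\Big[\sum_{z\ne w}c_{zw}\log|z-w|-\sum_z|z|^2\Big]\Big\}. \tag{9}$$
For $z,w$ in different orbits, $c_{zw}=1+\epsilon_z\epsilon_w$ if they lie on the same axis, and $c_{zw}=1$ otherwise. For $w=\sigma z$, the coefficient is a nonnegative constant depending only on $\sigma$ and the kind of orbit.

Appendix A derives the circular law from Eq. (9). The next section gives the rest of Theorem 1(iii).

## IV. Two-dimensional Coulomb gases

### A. Level statistics

Fix any $\beta>0$, a bounded open set $\Omega\subset\mathbb R^2$, and a continuous function $\rho\ge0$ on $\Omega$ that is not identically zero. Let $G$ be a finite group of orthogonal maps with $\sigma\Omega\cap\Omega=\varnothing$ for $\sigma\neq1$. Put $\ell=\sqrt N$. We consider random configurations of at most $N$ points $z_j$ with two properties.

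**(a)** Given the number of points in $\ell\Omega$, the points outside, and possibly further data, the points in $\ell\Omega$ have density
$$p\propto\prod_{j<k}\prod_{\sigma\in G}|z_j-\sigma z_k|^\beta\prod_je^{-Q(z_j)}. \tag{10}$$
The function $Q\in C^2(\ell\Omega)$ may depend on $N$ and on the conditioning. We require $(\Delta Q)(\ell x)\to2\pi\beta\rho(x)$, uniformly on compact subsets of $\Omega$ and uniformly in the conditioning.

**(b)** The measure $N^{-1}\sum_j\delta_{z_j/\ell}$ converges weakly in probability to $\rho\mathbf 1_\Omega\,dx$.

**Theorem 2.** *Assume (a) and (b). Let $F:\mathbb R^2\to\mathbb R$ be a Borel function that is smooth on $\Omega$, with $\nabla F\ne0$ almost everywhere on $\Omega$. Let $\lambda$ be the density of the image of $\rho\mathbf 1_\Omega\,dx$ under $F$. Then the levels $t_j=NF(z_j/\ell)$ are Poissonian with density $\lambda$ in the sense of Eq. (3). The empirical distribution of their spacing ratios converges in probability to $p_{\rm r}$.*

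For a disk class, let $\Omega$ be the open unit disk, half disk, or quarter disk that is a fundamental domain for $G$, with the origin removed. Represent each orbit by one point in the corresponding closed sector. Condition on the stratum and on the orbits that miss $\ell\Omega$. Equation (9) then takes the form (10), with
$$Q(z)=\frac\beta2|z|^2-\sum_{\sigma\ne1}a_\sigma\log|z-\sigma z|+(\text{a harmonic function})$$
and fixed constants $a_\sigma$. Thus $(\Delta Q)(\ell x)=2\beta+O(1/N)$ on compact subsets, which is (a) with $\rho=1/\pi$. Property (b) is the circular law. Taking $F(x)=|x|$ completes the proof of Theorem 1(iii).

Theorem 2 also applies to the ordinary Coulomb gas
$$\prod_{j<k}|z_j-z_k|^\beta\prod_j e^{-\beta|z_j|^2/2}$$
of $N$ particles at every $\beta>0$, since Appendix A covers this density too. Its moduli, its real parts, and its distances from any fixed macroscopic point are all Poissonian.

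We now prove Theorem 2. Fix $\chi_0\in C_c^\infty(\Omega)$ with $0\le\chi_0\le1$, and put
$$\chi=\chi_0(\cdot/\ell),\quad \chi_j=\chi(z_j),\quad \mu=\sum_j\chi_j\delta_{z_j},\quad \bar\mu=\chi(z)\rho(z/\ell)\,dz,\quad \nu=\mu-\bar\mu.$$
Integrations by parts are performed in the conditional law (10). Constants $C$ do not depend on $N$, and the limit $N\to\infty$ is always taken first.

### B. Sum rule

Away from collisions, $\Delta_jp=p\,(|\nabla_j\log p|^2-\Delta Q(z_j))$. Integrate this against $\chi(z_j)$ outside disks of radius $\delta$ around the other points. The boundary terms are $O(\delta^\beta)$. Letting $\delta\to0$ gives
$$\mathbb E\sum_j\chi_j|\nabla_j\log p|^2=\mathbb E\sum_j(\Delta\chi+\chi\Delta Q)(z_j)\le CN. \tag{11}$$

For a smooth vector field $v$ compactly supported in $\ell\Omega$, define
$$D_v=\sum_jv(z_j)\cdot\nabla_j,\qquad W[v]=\sum_j\operatorname{div}v(z_j)+D_v\log p.$$
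At fixed $N$ and conditioning, both $W[v]$ and $D_vW[v]$ are bounded, because $v(z_j)-v(z_k)=O(|z_j-z_k|)$. The flow of $v$ creates no collisions. Changing variables along it gives
$$\mathbb E\,D_v\Phi=-\mathbb E\,\Phi W[v] \tag{12}$$
whenever $\Phi$ is $C^1$ away from collisions and $\Phi$, $D_v\Phi$ are bounded.

Let $\mathbf v=(v(z_j))_j$. Direct differentiation gives
$$D_vW[v]=\operatorname{Hess}\log p\,(\mathbf v,\mathbf v)-\sum_j\operatorname{tr}[(\nabla v(z_j))^2]+W[(v\cdot\nabla)v].$$
The last term has mean zero by Eq. (12). Taking $\Phi=W[v]$, we obtain
$$\mathbb E\,W[v]^2=\mathbb E\Big[\sum_j\operatorname{tr}[(\nabla v(z_j))^2]-\operatorname{Hess}\log p\,(\mathbf v,\mathbf v)\Big]. \tag{13}$$

We will sum Eq. (13) over all translates and two polarizations of a transverse field. This cancels the long-range part of the interaction exactly.

Let $\Psi\ne0$ be real, radial, smooth, and compactly supported. The symmetric matrix field
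$$V=(\Delta\Psi)\,\mathbb 1-\nabla^2\Psi$$
is even and has divergence-free columns. Write $-\Delta(\Psi*\Psi)(r)=h(|r|^2)$. This function has the nonnegative Fourier transform $|q|^2\hat\Psi^2$. From $\hat V=-(|q|^2\mathbb 1-qq^T)\hat\Psi$, we find
$$(V*V)(r)=g(r)\,rr^T-\big(2h'+4|r|^2h''\big)\mathbb 1,\qquad g(r)=4h''(|r|^2). \tag{14}$$
In particular, $(V*V)(0)=\kappa\mathbb 1$ with $\kappa=-2h'(0)>0$. The function $g$ is smooth and compactly supported, and
$$\int g=2\pi\kappa,\qquad g(0)=\frac18\int|\nabla\Delta\Psi|^2,\qquad \hat g\ge0. \tag{15}$$

The first identity follows by integrating $h''$, and the second from $\Delta^2|r|^4=64$. For the third, suppose that $f(|r|^2)$ has Fourier transform $\hat f(|q|)$. Transforming $\nabla f(|r|^2)=2rf'(|r|^2)$ shows that $-f'(|r|^2)$ has transform $\frac12\int_{|q|}^\infty k\hat f(k)\,dk$. Applying this twice to $h$ proves $\hat g\ge0$.

For $x\in\mathbb R^2$ and a coordinate vector $e$, put
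$$v_{x,e}(z)=\chi(z)V(z-x)e,\qquad W_{x,e}=W[v_{x,e}].$$

**Lemma 3 (sum rule).** *With $\langle\nu,g*\nu\rangle=\iint g(z-w)\,d\nu(z)\,d\nu(w)\geq0$,*
$$\lim_{N\to\infty}\frac1N\Big[\sum_e\int\mathbb E\,W_{x,e}^2\,dx+\beta\,\mathbb E\langle\nu,g*\nu\rangle\Big]=\beta g(0)\int\chi_0^2\rho\le\beta g(0). \tag{16}$$

*Proof.* We have
$$\sum_e\int v_{x,e}(z)v_{x,e}(w)^T\,dx=\chi(z)\chi(w)(V*V)(z-w).$$
Apply $\sum_e\int dx$ to the terms of Eq. (13).

1. The trace term gives $\kappa\sum_j|\nabla\chi(z_j)|^2=O(1)$. The contributions containing a derivative of $V$ vanish on integration by parts in $x$, since the columns of $V$ are divergence free.
2. The potential gives $\kappa\sum_j\chi_j^2\Delta Q(z_j)$.
3. For a pair with $r=z_j-z_k$, the integrated tensor square of the relative displacement is $\kappa(\chi_j^2+\chi_k^2)\mathbb 1-2\chi_j\chi_k(V*V)(r)$. The Hessian of $\log|r|$ is traceless, and its contraction with $rr^T$ is $-1$. By Eq. (14), the pair contributes $-2\beta\chi_j\chi_kg(r)$.
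4. For an image interaction $\sigma\ne1$, the multiple of $\mathbb 1$ drops out in the same way. The remainder vanishes unless both points lie in $\operatorname{supp}\chi$ and $|z_j-z_k|\le C$. It is then $O(1/N)$, since $|z_j-\sigma z_k|\ge c\ell$. By (b), the expected number of such pairs is $o(N^2)$, so their total is $o(N)$.

Adding the diagonal terms of $\langle\mu,g*\mu\rangle$ to both sides gives
$$\sum_e\int\mathbb EW_{x,e}^2\,dx+\beta\,\mathbb E\langle\mu,g*\mu\rangle=\mathbb E\sum_j\chi_j^2\big(\kappa\Delta Q(z_j)+\beta g(0)\big)+o(N).$$
By (a), (b), and Eq. (15), the right side equals
$$\beta N\Big[\int g\int\chi_0^2\rho^2+g(0)\int\chi_0^2\rho\Big]+o(N).$$
Also, $g*\bar\mu=(\int g)\,\chi\,\rho(\cdot/\ell)+o(1)$ uniformly. Hence (b) gives
$$\mathbb E\langle\mu,g*\mu\rangle=\mathbb E\langle\nu,g*\nu\rangle+N\int g\int\chi_0^2\rho^2+o(N).$$
The terms containing $\int g$ cancel. Finally, $\int\rho\le1$. ∎

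We need two consequences. First, let $n_M(x)$ count the points within distance $M$ of $x$. For every compact $\Omega_0\subset\Omega$ and fixed $M$,
$$\mathbb E\int_{\ell\Omega_0}n_M(x)^2\,dx=O(N). \tag{17}$$
To see this, take $\chi_0=1$ near $\Omega_0$. Choose a Schwartz function $\psi\ge\mathbf 1_{\{|x|\le M\}}$ whose Fourier transform is supported in a small closed disk on which $\hat g>0$. Then $n_M\le\psi*\mu$ on $\ell\Omega_0$ for large $N$. Moreover, $\|\psi*\mu\|_2^2\le C\langle\mu,g*\mu\rangle$, which has mean $O(N)$.

Second, fix one $\Psi$ and put $\eta_L=g(\cdot/L)/(L^2\int g)$. Then $\int\eta_L=1$ and $0\le\hat\eta_L\le C$. Replacing $\Psi$ by $L^2\Psi(\cdot/L)$ replaces $g$ by $g(\cdot/L)$. Hence Eq. (16) gives
$$\limsup_{N\to\infty}N^{-1}\,\mathbb E\|\eta_L*\nu\|_2^2\le C/L^2, \tag{18}$$
with $C$ independent of $L$.

### C. Absence of layering

Put $f(z)=\ell F(z/\ell)$, so that $t_j=\ell f(z_j)$. The gradient of $f$ is bounded near $\operatorname{supp}\chi$, uniformly in $N$. We next show that a strip of microscopic width along a typical level curve contains its share of points.

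**Lemma 4.** *For every $\varphi\in C_c^\infty(\mathbb R)$,*
$$\|\nu\|_\varphi:=\frac1N\int\mathbb E\Big|\int\varphi(f(z)-s)\,d\nu(z)\Big|\,ds\longrightarrow0. \tag{19}$$

*Proof.* Let $\Omega_0\subset\Omega$ be a compact neighborhood of $\operatorname{supp}\chi_0$. For large $N$, all measures below are supported in $\ell\Omega_0$. The seminorm $\|\cdot\|_\varphi$ is at most $\|\varphi\|_1/N$ times the expected total variation. Decompose
$$\nu=(\nu-\eta_\delta*\nu)+\eta_L*\nu-(\eta_\delta-\eta_L)*\bar\mu+(\eta_\delta-\eta_L)*\mu.$$

The first term has seminorm at most $C\delta$, by the bound on $\nabla f$. The second has seminorm at most $C/L+o(1)$, by Eq. (18) and Cauchy–Schwarz. The third has seminorm $o(1)$, by uniform continuity of $\chi_0\rho$.

It suffices to show that the fourth term has seminorm $o(1)$ for fixed $\delta$ and $L$. Since $\eta_\delta-\eta_L$ has integral zero, it is the divergence of a smooth compactly supported field. We therefore consider $Y=(\partial_ek)*\mu$, where $k$ is smooth and supported in $\{|x|\le R\}$.

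Choose a smooth $\vartheta$ equal to 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For $\Lambda\ge1$, now take
$$\Psi(x)=\tfrac12|x|^2\,\vartheta\big(\Lambda^{-1}\log(|x|/R)\big).$$
Then $V=\mathbb 1$ on $\{|x|\le R\}$. The third derivatives of $\Psi$ are $O(1/(\Lambda|x|))$ and are supported in $R\le|x|\le M:=Re^\Lambda$. Thus $g(0)\le C/\Lambda$ by Eq. (15).

Define
$$Z(x)=\sum_jk(x-z_j),\qquad X_s=\frac1\ell\int_{\ell\Omega_0}Y(x)\varphi(f(x)-s)\,dx.$$
With $D=D_{v_{x,e}}$, we have $DZ(x)=-Y(x)$ and $|DX_s|\le C_\Lambda n_M(x)/\ell$. Equation (12) with $\Phi=Z(x)\tanh X_s$ gives
$$\big|\mathbb E[Y(x)\tanh X_s]\big|\le\mathbb E\big[|Z(x)|\big(|W_{x,e}|+C_\Lambda n_M(x)/\ell\big)\big].$$

Multiply by $|\varphi(f(x)-s)|/N$ and integrate over $s$ and $x\in\ell\Omega_0$. Since $|Z|\le Cn_R$, Cauchy–Schwarz and Eqs. (16) and (17) give
$$\limsup_{N\to\infty}\frac1\ell\int\mathbb E[X_s\tanh X_s]\,ds\le C\Lambda^{-1/2}.$$
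Neither $C$ nor the left side depends on $\Lambda$, so the limit is zero.

For every $a>0$, we have $|X_s|\le a+X_s\tanh X_s/\tanh a$. Also, $X_s$ vanishes outside a deterministic interval of length $O(\ell)$. Hence $\|Y\|_\varphi=\ell^{-1}\int\mathbb E|X_s|\,ds\to0$. ∎

### D. Poisson statistics

We use the following bound from Stein's method, due to Barbour and Brown [18]. Let $\xi$ be a point process with finite mean on a compact set $\mathcal I$, and let $\Pi$ be a Poisson process there with finite intensity measure $\pi$. Then
$$d_{\rm TV}(\xi,\Pi)\le\sup_{|\Theta|\le1}\Big|\mathbb E\sum_{t\in\xi}\Theta(t,\xi-\delta_t)-\mathbb E\int_{\mathcal I}\Theta(t,\xi)\,\pi(dt)\Big|. \tag{20}$$
This expresses the fact that, for indicator test functions, the solutions of their Stein equation have first differences bounded by 1.

Take $\mathcal I=\bigcup_i[Nu_i-T,Nu_i+T]$. These windows are disjoint outside a subset of $J^m$ of measure $O(1/N)$. Let $\pi$ have density $\lambda(u_i)$ on the $i$th window. Let $\xi$ be the configuration of levels in $\mathcal I$, and let $\xi^j$ be this configuration with the $j$th particle omitted.

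Choose $\chi_0$ supported where $\nabla F\ne0$. Let $\varphi$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$. We treat one window $I=[Nu-T,Nu+T]$ at a time. Put
$$\Theta_j(t)=\mathbf 1_I(t)\Theta(t,\xi^j),\quad \bar\Theta_j=\int\Theta_j,\quad \bar\Theta=\int_I\Theta(t,\xi)\,dt,\quad \varphi_\ell(t)=\frac1\ell\varphi\Big(\frac{t-Nu}{\ell}\Big).$$
We pass from $\mathbb E\sum_j\Theta_j(t_j)$ to $\lambda(u)\mathbb E\bar\Theta$ in four steps. Every error bound is independent of $\Theta$.

*Step 1: insert the weights $\chi_j$.* The error is at most $\mathbb E\sum_j(1-\chi_j)\mathbf 1_I(t_j)$. By (b), its integral over $u$ tends to $2T\int(1-\chi_0)\rho$.

*Step 2: replace $\Theta_j(t_j)$ by $\bar\Theta_j\varphi_\ell(t_j)$.* The function
$$A_j(t)=\int_{-\infty}^t(\Theta_j-\bar\Theta_j\varphi_\ell)$$
is Lipschitz, is bounded by $4T$, and does not depend on $z_j$. For large $N$, it vanishes unless $|t-Nu|\le\varepsilon\ell$. With $\omega=\chi\nabla f/|\nabla f|^2$, we have almost everywhere
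$$\chi_jA_j'(t_j)=\ell^{-1}\omega(z_j)\cdot\nabla_j\big[A_j(\ell f(z_j))\big].$$
The density $p$ is locally $W^{1,1}$ in $z_j$. Integration by parts therefore bounds the error by
$$\frac{4T}{\ell}\,\mathbb E\sum_j\mathbf 1_{\{|t_j-Nu|\le\varepsilon\ell\}}\big|\operatorname{div}\omega(z_j)+\omega(z_j)\cdot\nabla_j\log p\big|.$$
The indicator has integral $2\varepsilon/\ell$ over $u$. By Eq. (11) and Cauchy–Schwarz, the integrated error is at most $C_{\chi_0}T\varepsilon$.

*Step 3: replace $\bar\Theta_j$ by $\bar\Theta$.* These agree unless $t_j\in\mathcal I$. The error is at most $4T\|\varphi\|_\infty\ell^{-1}\mathbb E\,\xi(\mathcal I)$. Its integral over $J^m$ is $O(1/\ell)$.

*Step 4: replace $\sum_j\chi_j\varphi_\ell(t_j)$ by $\lambda(u)$.* The error is at most $2T$ times the mean absolute difference of these quantities. The sum equals $\ell^{-1}\int\varphi(f-\ell u)\,d\mu$. By Lemma 4, replacing $\mu$ by $\bar\mu$ costs $o(1)$ after integration over $u$.

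The resulting function of $u$ is a mollification, at scale $\varepsilon/\ell$, of the density of the image of $\chi_0\rho\,dx$ under $F$. Its $L^1$ distance from $\lambda$ therefore tends to $\int(1-\chi_0)\rho$.

Summing over the windows, the upper limit of the integral in Eq. (3) is at most
$$C_{m,T,J}\Big(C_{\chi_0}\varepsilon+\int(1-\chi_0)\rho\Big).$$
Letting $\varepsilon\to0$, and then $\chi_0\to1$ almost everywhere on $\Omega$, proves Eq. (3).

It remains to treat the spacing ratios. Let $\psi:[0,1]\to[0,1]$ be continuous. Sum $\psi(r)$ over those points of $\xi_u\cap[0,1]$ that have both neighbors in $[-T,T]$, and let $\Phi_T(\xi_u)$ be the minimum of this sum and $T$. Then
$$\frac1N\sum_j\psi(r_j)\ge\int_J\Phi_T(\xi_u)\,du.$$
By Eq. (3) with $m=1,2$, the right side converges in $L^2$ to its Poisson expectation. As $T\to\infty$ and $J\uparrow\mathbb R$, that expectation increases to $\int\rho\int\psi\,p_{\rm r}$.

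This gives a lower bound in probability. Applying it to $1-\psi$ gives the matching upper bound, since the number of points divided by $N$ tends to $\int\rho$. Theorem 2 follows. ∎

## V. Discussions

For generic non-Hermitian matrices, every symmetry leaves a trace in the bulk singular-value statistics [5]. For the normal ensembles (2), symmetry does so only by changing the dimension of the spectrum. This happens in the 10 classes where an axis wins the count in Table II. The 2 × 2 example of Ref. [5] is the first instance of this rule, although a real structure alone does not suffice: adding TRS† of sign +1 restores the disk.

Theorem 2 may also be read as a thermal counterpart of the Berry–Tabor conjecture [2], in which the values of a smooth function on a lattice are replaced by its values on a Coulomb gas. Any positive temperature is enough, and no decay of correlations is assumed.

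Several finer questions remain. Equation (3) does not give convergence at each prescribed position, and it does not describe the minimum singular value. We have not identified the local limits of the three gases (5). In the five classes with a tie in Table II, we show only that the number of axial eigenvalues is $o(N)$ in probability. Symmetry operators with nonzero trace are not treated.

## Appendix A: Circular law

We adapt the standard smearing argument for Coulomb gases (see, e.g., Ref. [19]). Write $I(\tau)=-\iint\log|x-y|\,d\tau\,d\tau$. For a compactly supported signed measure $\tau$ of finite energy and total mass zero, we have $I(\tau)\ge0$ and
$$\Big|\int\psi\,d\tau\Big|^2\le\frac1{2\pi}\|\nabla\psi\|_2^2\,I(\tau),\qquad\psi\in C_c^\infty(\mathbb R^2). \tag{A1}$$

Let $\tau_z$ be the uniform probability measure on the unit circle around $z$, and put $L_{zw}=\iint\log|x-y|\,d\tau_z\,d\tau_w$. Then
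$$L_{zz}=0,\qquad\max(0,\log|z-w|)\le L_{zw}\le\log(2+|z|+|w|).$$
Put $\tau=\sum_z\tau_z$. For each axis, put $\tau_{\rm ax}=\sum_{z\text{ on the axis}}\epsilon_z\tau_z$. Since all $c_{zw}$ in Eq. (9) are nonnegative,
$$\sum_{z\ne w}c_{zw}\log|z-w|\le-I(\tau)-\sum_{\rm axes}I(\tau_{\rm ax})+C\sum_z\log(2+|z|). \tag{A2}$$
The last term accounts for pairs within one orbit.

The involution $S$ of an occupied axis moves every eigenspace off that axis to a different one. The total mass of $\tau_{\rm ax}$ is therefore $\operatorname{tr}S=0$. Hence $I(\tau_{\rm ax})\ge0$, and these terms can be dropped.

Let $\mu_0$ have density $1/\pi$ on the disk of radius $\sqrt N$, and let $U=-\log|\cdot|*\mu_0$. Then $2U+|z|^2$ equals a constant plus $\zeta(z)$, where $\zeta=0$ on the disk and
$$\zeta(z)=|z|^2-N-N\log(|z|^2/N)\ge0$$
outside. With $I_0=I(\mu_0)+\int|z|^2d\mu_0$, expanding the energy gives
$$I(\tau)+\sum_z|z|^2=I_0+I(\tau-\mu_0)+\int\zeta\,d\tau-N. \tag{A3}$$

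For fixed $c,C>0$, the integral of $(2+|z|)^C\exp(-c\int\zeta\,d\tau_z)$ over the plane or an axis is at most a power of $N$. The number of top strata is also at most a power of $N$. When there is more than one, all $K_z$ equal $\{\pm1\}$, so their constants, including permutation factors, differ by at most $e^{CN\log N}$.

Normalize the constant of the purely generic stratum to 1. Apply Jensen's inequality on that stratum, with independent representatives uniform on the disk. This bounds the partition function from below by
$$\exp\Big(-\frac{\beta}{2|G|}I_0-CN\log N\Big).$$
Together with Eqs. (A2) and (A3), we obtain
$$\mathbb E\exp\Big(\frac\beta{2|G|}I(\tau-\mu_0)\Big)\le e^{CN\log N}.$$
Thus $\mathbb E\,I(\tau-\mu_0)\le CN\log N$. Apply Eq. (A1) to $\psi(\cdot/\sqrt N)$ and divide by $N$. Since smearing moves each point by only 1, the circular law follows. The proof holds for every $\beta>0$.

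## Appendix B: Spectral rigidity in the cross classes

We prove Eq. (6). The underlying fact, that a one-dimensional log-gas has finite energy per particle while a Poisson process does not, is known [20]. We give a direct argument for the singular weight (5).

Put $M=2n$ and $\mu=\sum_j\delta_{w_j}$. The equilibrium measure of mass $M$ in the field $|w|$ is the Ullman distribution [21, Sec. IV.5],
$$d\mu_0=\pi^{-2}\operatorname{arcosh}(\pi M/|w|)\,\mathbf 1_{\{|w|\le\pi M\}}\,dw.$$
Its potential $U=-\log|\cdot|*\mu_0$ satisfies $2U(w)+|w|=\text{const}+M\zeta(w/M)$. Here $\zeta\ge0$ is independent of $M$, vanishes on $[-\pi,\pi]$, and grows linearly. Put $I_0=I(\mu_0)+\int|w|\,d\mu_0$.

On ordered configurations, write Eq. (5) as
$$Z^{-1}e^{-b\mathcal H/2}\prod_j|w_j/M|^{(\alpha-1)/2},\qquad\mathcal H=-\sum_{j\ne k}\log|w_j-w_k|+\sum_j|w_j|.$$

Divide $[-\pi M,\pi M]$ into $M$ intervals of $\mu_0$-mass 1. Place one point independently in each interval, with law given by the restriction $\mu_j$ of $\mu_0$. Under this trial law, the mean of $\mathcal H$ is $I_0-\sum_jI(\mu_j)$. This is at most $I_0+2\pi M$, because $-I(\mu_j)$ is at most the length of the $j$th interval. The entropy and the mean of $\sum_j\log|w_j/M|$ are both $O(M)$. Jensen's inequality gives
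$$Z\ge e^{-bI_0/2-CM}. \tag{B1}$$

For $0<a\le1$, let $k_a(x)=-\log|x|$ when $|x|\ge a$, and $k_a(x)=1-\log a-|x|/a$ otherwise. Then
$$0\le-\log|x|-k_a(x)\le\log_+(a/|x|). \tag{B2}$$
For $\Lambda\ge\max(a,|x|)$, direct integration gives
$$\int_a^\Lambda(L-|x|)_+\frac{dL}{L^2}=k_a(x)+\log\Lambda-1+\frac{|x|}\Lambda.$$
Since $\nu=\mu-\mu_0$ has total mass zero, it follows that
$$\mathcal D:=\iint k_a(x-y)\,d\nu\,d\nu=\int_a^\infty\frac{dL}{L^2}\int\nu([t,t+L])^2\,dt. \tag{B3}$$

The density of $\mu_0$ is at most $C(1+\log_+(M/|w|))$. Hence Eq. (B2) gives
$$0\le U(w)-(k_a*\mu_0)(w)\le Ca\big(1+\log_+(M/|w|)\big),$$
with $C$ independent of $a$. Replace $-\log$ by $k_a$ in $\mathcal H$ and expand around $\mu_0$. This yields
$$\mathcal H\ge I_0+\mathcal D+\sum_j\big[\zeta(w_j/M)-Ca\log_+(M/|w_j|)\big]-C_aM.$$

Fix $a$ so small that $|x|^{(\alpha-1)/2}\max(1,|x|^{-1})^{Cab/2}e^{-b\zeta(x)/2}$ is integrable. Integrating over ordered configurations and using Eq. (B1), we obtain
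$$\mathbb E\,e^{b\mathcal D/2}\le e^{CM}\frac{(CM)^M}{M!}\le e^{C'M}.$$
Thus $\mathbb E\mathcal D\le CM$. Finally, for $t>0$,
$$\operatorname{Var}\#\{j:|w_j|\in[t,t+L]\}\le2\,\mathbb E\,\nu([t,t+L])^2+2\,\mathbb E\,\nu([-t-L,-t])^2.$$
Equation (B3) now gives Eq. (6).
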